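# Langevin Dynamics Clusters a Mixture at All but Logarithmically Many Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-based initialization is usually explained through metastability: Langevin dynamics started at a training point mixes within the cluster of that point and stays there for a long time. Koehler and Vuong justified this picture for mixtures of $K$ strongly log-concave distributions, at a time doubly exponential in $K$. Later work improved their sampling guarantee by arguments that involve no clusters. How long does the dynamics need before the picture is actually true? We prove that it is true, up to total variation error $\epsilon$, at all but $O(\epsilon^{-1}\log K)$ dyadic time scales after a short burn-in, and that the clusters at different scales form a single hierarchy. No separation, spectral gap or minimum weight is assumed. For $K\ge \epsilon^{-2}$ the worst-case waiting time is $K^{\Theta(1/\epsilon)}$, and mixtures of unit Gaussians attain it. The same structure theorem holds for every finite continuous-time Markov chain, reversible or not.

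## 1 Introduction

Koehler and Vuong [KV23] showed that a multimodal distribution can be sampled with its vanilla score, by running Langevin dynamics from a training point and stopping early. Their proof also describes what each run does. The mixture components are grouped into clusters, and a run from a typical point produces a fresh sample from the cluster of that point. To find the clusters, they pigeonhole over a rapidly decreasing sequence of overlap thresholds. This makes their time bound doubly exponential in the number $K$ of components.

The sampling guarantee has since been improved to polynomial dependence on $K$ [KLV24, HMRW24, GHKO25]. These results control the average over many training points. The clustering statement says more, in three ways:

1. *Conditional generation.* One example yields unlimited samples from its cluster, without any labels.
2. *Forgetting.* The output remembers the cluster of its starting point and nothing else about it.
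3. *Stopping.* There is a long interval of stopping times that all give the same result.

The statement can be false long after the sampling guarantee applies. If $K$ Gaussians sit in a row at constant spacing, a run spreads diffusively, and no partition describes it before time of order $K^2$. By varying the spacings, one can place the $K-1$ slow relaxation times at $K-1$ different scales, so that every time up to $2^{\Omega(K)}$ is close to one of them. We show that nevertheless only $O(\log K)$ scales can matter to a typical starting point.

### 1.1 Our Results

We use the model of [KV23].

**Assumption 1.** The target is $\mu=\sum_{i=1}^K p_i\mu_i$ on $\mathbb R^d$, where $p_i>0$ and $\alpha I\preceq-\nabla^2\log\mu_i\preceq\beta I$. We write $\kappa=\beta/\alpha$ and $T_0=4\alpha^{-1}\log(ed\kappa)$.

Let $P_t(x)$ be the law at time $t$ of the diffusion $dX_t=\nabla\log\mu(X_t)\,dt+\sqrt2\,dB_t$ started at $x$. Draw a label $Z\sim p$ and then $X_0\sim\mu_Z$. Their mutual information is
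$$H:=I(Z;X_0)\le\log K .$$
For $C\subseteq[K]$, let $\mu_C$ be the probability measure proportional to $\sum_{i\in C}p_i\mu_i$.

**Definition 1.** For a partition $\mathcal C$ of $[K]$, let $C(i)$ be the part containing $i$, and set
$$\operatorname{Err}(t,\mathcal C)=\mathbb E\, d_{TV}\big(P_t(X_0),\mu_{C(Z)}\big).$$
There is an *$(\epsilon,L)$-plateau at $T$* if a single partition $\mathcal C$ has $\operatorname{Err}(t,\mathcal C)\le\epsilon$ for all $t\in[T,LT]$. A sequence of partitions is *nested* if each is obtained from the previous one by merging parts (possibly none).

Our main result bounds the error summed over all time scales. All implicit constants in this paper are universal.

**Theorem 1.** Under Assumption 1, there are nested partitions $\mathcal C_0,\mathcal C_1,\dots$ of $[K]$ such that
$$\sum_{j\ge0}\ \sup_{2^jT_0\le t\le2^{j+1}T_0}\operatorname{Err}(t,\mathcal C_j)\ \lesssim\ 1+H\ \le\ \log(eK).$$

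In particular, at most $O(\log(eK)/\epsilon)$ scales have error above $\epsilon$. A stopping time drawn log-uniformly from $[T_0,T_0(eK)^{1/\epsilon}]$ has expected error $O(\epsilon)$, so a good time can be chosen without locating the components.

The next two theorems bound the time of the first plateau from above and below.

**Theorem 2.** Under Assumption 1, for all $\epsilon\in(0,1/2)$ and $L\ge2$ there is an $(\epsilon,L)$-plateau at some
$$T\le T_0\cdot\min\Big\{L^{O(\log(eK)/\epsilon)},\ (KL/\epsilon)^{O(K)}\Big\}.$$

**Theorem 3.** There is a constant $c>0$ with the following property. For all $L\ge2$, all integers $m,n\ge1$ and all $0<\epsilon\le c/m$, some equally weighted mixture of $m2^n$ identity-covariance Gaussians in $\mathbb R^{n+2}$ has no $(\epsilon,L)$-plateau at any $T\le(cL/(m\epsilon))^{mn}$.

**Remark 1.** Let $\epsilon$ be below a small constant.

- For $K\ge\epsilon^{-2}$, taking $m=\lfloor c/\epsilon\rfloor$ and $n=\lfloor\log_2(K/m)\rfloor$ gives the lower bound $L^{\Omega(\log K/\epsilon)}$.
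- For $2\le K\le\epsilon^{-1/2}$, taking $m=\lfloor K/2\rfloor$ and $n=1$ gives $(KL/\epsilon)^{\Omega(K)}$.

So both exponents in Theorem 2 have the optimal order, and hence so does the $\log K$ in Theorem 1. For $K$ between these two ranges, our bounds on $\log (T/T_0)$ can differ by a factor $O(\log(1/\epsilon))$.

The conclusion carries over to the algorithm of [KV23]. This is Langevin Monte Carlo (LMC), $X\leftarrow X+h\,s(X)+\sqrt{2h}\,N(0,I)$, with an estimated score $s$.

**Corollary 1.** Under Assumption 1, suppose $\mathbb E_\mu\|s-\nabla\log\mu\|^2\le\epsilon_{\rm score}^2$. Take $M\ge1$ independent samples from $\mu$, with unobserved labels $Z_1,\dots,Z_M$. Let $\hat\mu_t$ be the conditional law of LMC after $t/h$ steps, started from their empirical distribution. For every partition $\mathcal C$,
$$\mathbb E\,d_{TV}\Big(\hat\mu_t,\frac1M\sum_{k=1}^M\mu_{C(Z_k)}\Big)\le\operatorname{Err}(t,\mathcal C)+\tfrac12\epsilon_{\rm score}\sqrt t+2\beta d\sqrt{th}.$$

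Thus at any fixed accuracy, polynomially many steps and an inverse-polynomial score error turn a single training point into a sampler for its cluster.

The phenomenon is not specific to diffusions.

**Theorem 4.** Let $(P_t)$ be any continuous-time Markov chain on a finite set, and let $\pi$ be a stationary distribution of full support. There are nested partitions $(\mathcal C_j)_{j\in\mathbb Z}$ of the states such that
$$\sum_{j\in\mathbb Z}\ \sup_{2^j\le t\le2^{j+1}}\ \sum_x\pi(x)\,d_{TV}\big(P_t(x),\pi(\cdot\mid C_j(x))\big)\ \lesssim\ \sum_x\pi(x)\log\frac1{\pi(x)}.$$

**Remark 2.** Reversibility is not needed here, but continuous time is. A cyclic permutation of three states is a counterexample in discrete time.

### 1.2 Further Discussion

**Related work on sampling.** The closest result is the clustering argument in [KV23, Appendix F]. Its time bound has a base that depends on $d$, $\kappa$, $1/\epsilon$ and $1/\min_ip_i$, raised to a power of order $(3/2)^K$. Theorem 2 reduces the power to its optimal order and removes the minimum weight. It leaves only a logarithmic dependence on $d$ and $\kappa$.

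Koehler, Lee and Vuong [KLV24] show that $\tilde O(K/\epsilon^2)$ training points suffice to sample $\mu$. They use a higher-order spectral gap, which we borrow for the second bound in Theorem 2. Results on local stationarity [BCESZ22, LMRRW24] imply that a run soon resembles some reweighting $\sum_iq_i\mu_i$ of the components. As the row of Gaussians shows, this reweighting need not come from a partition.

**Related work on metastability.** That a separation of time scales produces clusters is classical [SA61, Dav82, BEGK02]. It also underlies guarantees for spectral and diffusion-based clustering [PSZ15, MM19], and a recent measure of mode separation [TMZ26]. Hierarchies of metastable sets are known for families of chains on a fixed state space, in a limit where the rates separate [LX16]. We consider one fixed process and assume no separation. Expander decompositions [KVV04] are also unconditional, but their bounds allow a walk to leave a part before it mixes there.

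**Sources of the methods.** Comparing transition laws through entropy increments goes back to Kaimanovich and Vershik [KaV83]; see [BDKY15] for a quantitative version. Proposition 1 below is a Markov analogue of the fact that a distribution with entropic doubling close to one is nearly uniform on a coset [Tao10]. Kitaev [Kit24] studies channels that are almost idempotent in a worst-case norm, whereas our hypothesis holds only on average. Coalescing couplings are familiar from [PW96].

**Questions for future work.** The gap in Remark 1 remains open. We also do not give an algorithm that decides, from an approximate score, whether two training points lie in the same cluster.

## 2 Technical Overview

**Notation.** Let $d_H(\rho,\nu)^2=1-\int\sqrt{d\rho\,d\nu}$. The Hellinger distance $d_H$ is a metric that contracts under Markov kernels, and $d_H^2$ is jointly convex. It satisfies
$$d_H^2\le d_{TV}\le\sqrt2\,d_H,\qquad d_H^2\le\tfrac12\mathrm{KL}.$$
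For a set $A$ we write $\mu^A=\mu(\cdot\mid A)$.

**Information along the process.** For a stationary Markov process with marginal $\mu=\sum_ip_i\mu_i$, put
$$I(t)=I(X_0;X_t),\qquad J(t)=I(X_0;X_t\mid Z)=\mathbb E\,\mathrm{KL}\big(P_t(X_0)\,\|\,\mu_ZP_t\big).$$
Both are nonincreasing, by data processing.

### 2.1 Proof sketch

**High-level discussion.** After the burn-in, the diffusion retains at most $1+H$ nats about its starting point. The losses $I(t)-I(2t)$ at later dyadic times therefore sum to at most $1+H$. We show that the clustering error at each scale is bounded by the information lost at that scale.

**Obstacles.** There are three.

1. Pinsker's inequality would give the square root of the loss, which does not telescope.
2. A process can keep all of its information while moving the clusters around.
3. Partitions chosen separately at each scale need not be nested. If they are repaired greedily, a component misplaced once can cause an error at every later scale.

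**One scale (Appendix C).** If little information is lost, two independent pasts of the same present have almost the same future. This forces a dichotomy: the transition laws of two typical points are either very close or far apart. Closeness is then an equivalence relation, and its classes are the clusters. A continuity argument in time shows that the classes stay in place. Running for twice as long squares the error, which removes the square root.

**All scales (Appendix D).** We start one particle in each component and couple the particles so that those in the same class tend to coalesce. Grouping components by the position of their particles gives nested partitions. Each particle has exactly the law of the process, so errors do not accumulate across scales.

**Lower bound (Appendix F).** A product of $n$ double wells has $2^n$ components and can be in transition at $n$ prescribed scales. We place about $1/\epsilon$ such products far apart and let them take turns.

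### 2.2 Technical ingredient: a hierarchy for any stationary Markov process

**Theorem 5.** Let $(X_t)$ be a stationary Markov process on a standard Borel space, with marginal $\mu=\sum_{i=1}^Kp_i\mu_i$. Suppose that $s\mapsto\mathbb P(X_0\in A,X_s\in A)$ is continuous on $[0,\infty)$ for every measurable $A$. Let $t_0>0$ satisfy $I(t_0)<\infty$, and put $t_j=2^jt_0$. There are nested partitions $\mathcal C_j$ of $[K]$ with
$$\sum_{j\ge0}\ \sup_{2t_j\le t\le4t_j}\operatorname{Err}(t,\mathcal C_j)\lesssim I(t_0)+\sum_{j\ge0}J(t_j).$$

The continuity hypothesis follows from strong continuity of the semigroup on $L^2(\mu)$. It therefore holds for finite chains and for the Langevin diffusion.

## A Organization of Appendix

Appendix B collects elementary facts. Appendix C builds a partition of the state space at one scale, and Appendix D deduces Theorems 5 and 4. These appendices use the general setting of Theorem 5, except where the diffusion is named. Appendix E proves Theorems 1 and 2 and Corollary 1. Appendix F proves Theorem 3.

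## B Preliminaries

### B.1 Conditioning

Let $P_t^*(y)$ be the law of $X_0$ given $X_t=y$. For a set $A$ with $\mu(A)>0$, define its *leakage* $\ell_A(s)=\mathbb P(X_s\notin A\mid X_0\in A)$.

By stationarity, both $\mu^AP_s$ and $\mu^AP_s^*$ are at most $\mu/\mu(A)$, and both give mass $1-\ell_A(s)$ to $A$. Hence
$$d_{TV}(\mu^AP_s,\mu^A)=d_{TV}(\mu^AP_s^*,\mu^A)=\ell_A(s).\tag{1}$$

**Lemma 1.** If $U,V$ take values in the same countable set, then for any random variable $X$,
$$\mathbb E\,d_{TV}\big(\mathcal L(X\mid U),\mathcal L(X\mid V)\big)\le3\,\mathbb P(U\ne V).$$

*Proof.* Let $E=\{U=a\}$ and $F=\{V=a\}$ have positive probability. Then $d_{TV}(\mathbb P(\cdot\mid E),\mathbb P(\cdot\mid F))\le\mathbb P(E\triangle F)/\max\{\mathbb P(E),\mathbb P(F)\}$. So the event $E\cap F$ contributes at most $\mathbb P(E\triangle F)$ to the expectation. These contributions sum over $a$ to at most $2\mathbb P(U\ne V)$. The event $U\ne V$ contributes at most its probability. ∎

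### B.2 The defect of a time scale

Fix $t>0$ and define
$$a(x)=\mathbb E\big[d_H^2(P_t(X_t),P_{2t}(x))\mid X_0=x\big],\qquad b(x)=d_H^2\big(P_t(x),P_{2t}(x)P_t^*\big).$$
The *defect* at scale $t$ is $\eta(t)=\mathbb E_\mu[a+b]$.

**Lemma 2.** If $I(t)<\infty$, then $\eta(t)\le I(t)-I(2t)$. If the process is reversible, then also $\eta(t)\le2\,\mathbb E_\mu a$.

*Proof.* The Markov property and the chain rule give
$$\mathbb E_\mu a\le\tfrac12I(X_t;X_{2t}\mid X_0)=\tfrac12\big(I(t)-I(2t)\big).$$
Next, in the triple $(X_0,X_t,X_{2t})$, replace $X_0$ by a fresh sample from $P_{2t}^*(X_{2t})$. In the new triple the first coordinate has law $\mu$. Given that it equals $x$, the second has law $P_{2t}(x)P_t^*$. Comparing the two triples and discarding the third coordinate gives
$$\mathbb E_\mu b\le\mathbb E\,d_H^2\big(P_t^*(X_t),P_{2t}^*(X_{2t})\big)\le\tfrac12I(X_0;X_t\mid X_{2t})=\tfrac12\big(I(t)-I(2t)\big).$$
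For a reversible process, the second expression in this display equals $\mathbb E_\mu a$. ∎

### B.3 Facts about the Langevin diffusion

We use the following standard facts; see [BGL14].

- The diffusion is reversible, with Dirichlet form $\mathbb E_\mu\|\nabla f\|^2$.
- Along the diffusion, a density $f$ with respect to $\mu$ of finite entropy loses entropy at rate $\mathbb E_\mu[\|\nabla f\|^2/f]$.
- Each component satisfies $\operatorname{Ent}_{\mu_i}f\le\frac1{2\alpha}\mathbb E_{\mu_i}[\|\nabla f\|^2/f]$ and $\operatorname{Var}_{\mu_i}f\le\frac1\alpha\mathbb E_{\mu_i}\|\nabla f\|^2$.

We also use Girsanov's bound, in the form obtained by localization in [CCLLSZ23]. Suppose two processes have the same initial law, noise $\sqrt2\,dB$, and drifts $v$ and $v'$. The KL divergence of the first path law from the second on $[0,t]$ is at most $\frac14\mathbb E\int_0^t\|v_u-v'_u\|^2du$, where both drifts are evaluated along the first process.

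**Lemma 3** ([KLV24]). Under Assumption 1, the spectrum of the negative generator in $[0,\alpha)$ consists of at most $K$ eigenvalues, counted with multiplicity.

*Proof.* If $\mathbb E_{\mu_i}f=0$ for all $i$, summing the Poincaré inequalities gives $\mathbb E_\mu\|\nabla f\|^2\ge\alpha\mathbb E_\mu f^2$. So the spectral subspace of $[0,\alpha)$ meets a subspace of codimension at most $K$ only in zero. ∎

## C Clustering at a Single Time Scale

**Proposition 1.** Suppose $I(t)<\infty$, and write $\eta=\eta(t)$. There is a countable measurable partition of the state space, with $A(x)$ the cell of $x$, such that:

- (a) For all $s\ge0$, $\ \mathbb P(A(X_0)\ne A(X_s))\lesssim(1+s/t)\,\eta$.
- (b) For all $s\ge2t$, $\ \mathbb E\,d_{TV}(P_s(X_0),\mu^{A(X_0)})\lesssim(s/t)\,\eta$.
- (c) For every coupling $(X,X')$ of $\mu$ with itself, $\ \mathbb P(A(X)\ne A(X'))\lesssim\eta+\mathbb E\,d_H^2(P_t(X),P_t(X'))$.

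*Proof.* Put $d_1(x,y)=d_H(P_t(x),P_t(y))$ and $d_2(x,y)=d_H(P_{2t}(x),P_{2t}(y))$. Contraction under $P_t$ and under $P_t^*$ gives
$$d_2(x,y)\le d_1(x,y)\le d_2(x,y)+\sqrt{b(x)}+\sqrt{b(y)}.\tag{2}$$

**Step 1: a dichotomy.** Let $Q(x)=P_t(x)P_t^*$ and $e(x)=\int d_1(x,y)^2\,Q(x)(dy)$. Draw $x\sim\mu$, then $W\sim P_t(x)$, then $y\sim P_t^*(W)$. Both $(x,W)$ and $(y,W)$ have the law of $(X_0,X_t)$, and
$$d_2(x,y)\le d_H(P_{2t}(x),P_t(W))+d_H(P_t(W),P_{2t}(y)).$$
By (2) and Minkowski's inequality,
$$\mathbb E_\mu e\le\big(2\sqrt{\mathbb E_\mu a}+2\sqrt{\mathbb E_\mu b}\big)^2\le8\eta.$$

Now let $x,y$ be any points with $d_1(x,y)\le1/2$. Then $d_{TV}(Q(x),Q(y))\le\sqrt2/2$, so the measure $Q(x)\wedge Q(y)$ has mass at least $1/4$. Take the $L^2$ norm of the inequality $d_1(x,y)\le d_1(x,z)+d_1(y,z)$ in the variable $z$, with respect to this measure. This gives
$$d_1(x,y)\le\tfrac12\quad\Longrightarrow\quad d_1(x,y)\le2\sqrt{e(x)}+2\sqrt{e(y)}.\tag{3}$$

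**Step 2: the cells.** Let $w=a+b+e$, so that $\mathbb E_\mu w\le9\eta$. Let $G$ be the set of $x$ with $w(x)\le10^{-4}$ and $P_t(x)\ll\mu$. The second condition holds almost everywhere because $I(t)<\infty$. So $\mu(G^c)\lesssim\eta$.

By (3), any two points of $G$ have either $d_1\le0.04$ or $d_1>0.5$. Hence $d_1\le0.04$ is an equivalence relation on $G$, with measurable classes. There are countably many classes, since densities with respect to $\mu$ form a separable space under $d_H$. By (2), points in different classes have $d_2>0.48$.

Our cells are the classes of positive measure, together with one remainder cell of measure $\mu(G^c)$. The remainder contributes $O(\eta)$ to every estimate below. Part (c) follows from Markov's inequality, because points in different classes have $d_1>0.5$.

For a class $A$, write $w_A=\mathbb E_{\mu^A}w\le10^{-4}$. Convexity and (3) give
$$\mathbb E_{x\sim\mu^A}\,d_H^2(P_t(x),\mu^AP_t)\le\mathbb E_{x,y\sim\mu^A}\,d_1(x,y)^2\le16w_A.\tag{4}$$

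**Step 3: the cells do not move.** Fix a class $A$ and a time $s\in[0,t]$. Since $P_{2t-s}(X_s)=\mathbb E[P_t(X_t)\mid X_0,X_s]$, convexity gives
$$\mathbb E\big[d_H^2(P_{2t-s}(X_s),P_{2t}(X_0))\mid X_0\big]\le a(X_0).$$
By contraction and the triangle inequality,
$$d_H\big(P_{2t}(X_s),\mu^AP_{2t+s}\big)\le d_H\big(P_{2t-s}(X_s),P_{2t}(X_0)\big)+d_H\big(P_t(X_0),\mu^AP_t\big).$$
When $X_0\sim\mu^A$, the right side has $L^2$ norm at most $5\sqrt{w_A}$, by (4). Therefore the set
$$B_s=\{y:d_H(P_{2t}(y),\mu^AP_{2t+s})\le0.1\}$$
satisfies $(\mu^AP_s)(B_s)\ge1-2500w_A\ge3/4$.

Choose $x_A\in A$ and let $N_A=\{y:d_2(y,x_A)\le0.24\}$. These sets are disjoint, and $N_A\setminus A\subseteq G^c$. If $B_s$ meets $A$, then $B_s\subseteq N_A$, because $0.1+0.1+0.04=0.24$. Define
$$u_A=2500w_A+\frac{\mu(N_A\setminus A)}{\mu(A)},\qquad\text{so that}\qquad\sum_A\mu(A)u_A\lesssim\eta.$$

Suppose $\ell_A(s)\le1/2$. Then $B_s$ meets $A$, so $B_s\subseteq N_A$. Since $\mu^AP_s\le\mu/\mu(A)$, it follows that $\ell_A(s)\le u_A$. Thus $\ell_A$ takes no value in $(u_A,1/2]$ on $[0,t]$.

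The function $\ell_A$ is continuous and vanishes at zero. So if $u_A<1/2$, then $\ell_A\le u_A$ throughout $[0,t]$. In every case $\ell_A\le2u_A$ on $[0,t]$. Summing over cells proves (a) for $s\le t$. Stationarity and a union bound extend it to all $s$.

**Step 4: squaring the error.** By (1), (4) and (a),
$$\mathbb E_\mu\,d_H^2(P_t(x),\mu^{A(x)})\lesssim\eta.$$
The left side is the squared Hellinger distance between $\mathcal L(X_0,X_t)$ and the symmetric measure $S=\sum_A\mu(A)\,\mu^A\otimes\mu^A$. Conditioning on the second coordinate instead shows that it also equals $\mathbb E_\mu\,d_H^2(P_t^*(y),\mu^{A(y)})$.

Write $D_y=P_t(y)-\mu^{A(y)}$ and $D_y^*=P_t^*(y)-\mu^{A(y)}$. Given $X_t=y$, the variables $X_0$ and $X_{2t}$ are independent, with laws $P_t^*(y)$ and $P_t(y)$. Hence
$$\mathcal L(X_0,X_{2t})-S=\sum_A\mu(A)\Big[\mu^A\otimes(\mu^AP_t-\mu^A)+(\mu^AP_t^*-\mu^A)\otimes\mu^A\Big]+\mathbb E_{y\sim\mu}[D_y^*\otimes D_y].$$
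The sum has total variation norm $O(\eta)$, by (1) and (a). The last term has norm at most
$$8\,\mathbb E_{y\sim\mu}\big[d_H(P_t^*(y),\mu^{A(y)})\,d_H(P_t(y),\mu^{A(y)})\big]\lesssim\eta,$$
by Cauchy–Schwarz. This proves (b) for $s=2t$. For larger $s$, apply $P_{s-2t}$ and use (1) and (a) once more. ∎

## D Building the Hierarchy

Write $\eta_j=\eta(t_j)$, and let $A_j(x)$ be the cell of $x$ given by Proposition 1 at time $t_j$.

**Proposition 2.** In the setting of Theorem 5, there are random nested partitions $\mathcal C_j$ of $[K]$ and random numbers $r_j\ge0$ such that $\mathbb Er_j\lesssim\eta_j+J(t_j)$ and, almost surely,
$$\operatorname{Err}(s,\mathcal C_j)\lesssim(s/t_j)\,\eta_j+r_j\qquad\text{for all }j\ge0\text{ and }s\ge2t_j.$$

*Proof.* Start with independent particles $Y_i^0\sim\mu_i$ for $i\in[K]$. Given the positions $Y^j$, generate $Y^{j+1}$ as follows.

1. For each cell $A$ of positive measure at scale $j$, draw a fresh point $W_A\sim\mu^A$.
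2. For each distinct occupied position $y$, draw $y'$ so that $(W_{A_j(y)},y')$ is a maximal coupling of $\mu^{A_j(y)}$ and $P_{2t_j}(y)$. Move all the particles at $y$ to $y'$.

Let $\mathcal C_j$ group the labels $i$ according to the value of $Y_i^{j+1}$. Particles that meet never separate, so these partitions are nested. Each particle on its own is the Markov process started from $\mu_i$ and observed at times $s_j=2t_j-2t_0$. In particular, it almost surely avoids null cells.

Fix $j$, and let $(Z,X)$ be a copy of $(Z,X_0)$ independent of this construction. Give a part of $\mathcal C_j$ the name $A$ if its particles sit at $W_A$, and give the other parts distinct new names. Let $V$ be the name of the part containing $Z$, and let $U=A_j(X)$.

Conditionally on the construction, $\mathcal L(X\mid V)=\mu_{C_j(Z)}$ and $\mathcal L(X\mid U)=\mu^{A_j(X)}$. Lemma 1 and Proposition 1(b) therefore give the claimed error bound, with
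$$r_j=\mathbb P(U\ne V\mid\text{construction}).$$

If $U\ne V$, then one of the following three events occurs.

- $A_j(X)\ne A_j(Y_Z^0)$. Given $Z$, both points have law $\mu_Z$. So
$$\mathbb E\,d_H^2(P_{t_j}(X),P_{t_j}(Y_Z^0))\le4\,\mathbb E\,d_H^2(P_{t_j}(X),\mu_ZP_{t_j})\le2J(t_j).$$
By Proposition 1(c), the event has probability $O(\eta_j+J(t_j))$.
- $A_j(Y_Z^0)\ne A_j(Y_Z^j)$. This pair has the law of $(X_0,X_{s_j})$, and $s_j\le2t_j$. By Proposition 1(a), the probability is $O(\eta_j)$.
- $Y_Z^{j+1}\ne W_{A_j(Y_Z^j)}$. Here $Y_Z^j\sim\mu$ and the coupling is maximal. By Proposition 1(b), the probability is $O(\eta_j)$.

Adding the three probabilities bounds $\mathbb Er_j$. ∎

*Proof of Theorem 5.* By Lemma 2, $\sum_j\eta_j\le I(t_0)$. In Proposition 2, choose a realization for which $\sum_jr_j$ is at most its expectation. ∎

*Proof of Theorem 4.* Let $H_\pi$ be the entropy of $\pi$. We may assume $H_\pi>0$. Apply Theorem 5 with point masses as components and $t_0=2^{-N}$. Then $J\equiv0$ and $I(t_0)\le H_\pi$.

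For times below $2t_0$, use the partition into singletons. Its error at time $t$ is at most $qt$, where $q$ is the largest total jump rate of a state. These scales contribute $O(qt_0)$ in total, which is at most $H_\pi$ for large $N$. ∎

## E Analysis of Langevin Dynamics

### E.1 Initialization

Let $t_*=T_0/4=\alpha^{-1}\log(ed\kappa)$. Let $k_t(x,y)=k_t(y,x)$ be the density of $P_t(x)$ with respect to $\mu$.

**Lemma 4.** Under Assumption 1, $I(t_*)\le1+H$. Moreover, $J(t)\le(1+H)/(\alpha t)$ for all $t\ge2t_*$.

*Proof.* We have $\nabla\log\mu(x)=\mathbb E[\nabla\log\mu_Z(x)\mid X_0=x]$. Jensen's inequality and integration by parts give $\mathbb E_\mu\|\nabla\log\mu\|^2\le\beta d$. Comparing with Brownian motion through Girsanov's bound,
$$\mathbb E\,\mathrm{KL}\big(P_{1/\beta}(X_0)\,\|\,N(X_0,2\beta^{-1}I)\big)\le d/4.$$
This Gaussian has density at most $(\beta/4\pi)^{d/2}$. Each $\mu_i$ has covariance at most $\alpha^{-1}I$, so the differential entropy of $\mu$ is at most $H+\frac d2\log(2\pi e/\alpha)$. Combining these three bounds,
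$$I(1/\beta)\le\frac d4+\frac d2\log\frac\beta{4\pi}+H+\frac d2\log\frac{2\pi e}\alpha\le H+\frac d2\log(e\kappa).$$

Given $Z=i$ and $X_t=y$, the law of $X_0$ is proportional to $k_t(y,\cdot)\mu_i$. The log-Sobolev inequalities of the components therefore give, for almost every $t\ge1/\beta$,
$$J(t)=\mathbb E_{y\sim\mu}\sum_ip_i\operatorname{Ent}_{\mu_i}k_t(y,\cdot)\le\frac1{2\alpha}\,\mathbb E_{y\sim\mu}\,\mathbb E_\mu\frac{\|\nabla k_t(y,\cdot)\|^2}{k_t(y,\cdot)}=-\frac{I'(t)}{2\alpha}.\tag{5}$$
The last equality is the entropy dissipation identity, which also shows that $I$ is absolutely continuous on this range.

By the chain rule, $I(t)=I(Z;X_t)+J(t)\le H+J(t)$. Together with (5) this gives $I'\le-2\alpha(I-H)$. Since $\alpha(t_*-1/\beta)\ge\log(d\kappa)$, Grönwall's inequality yields
$$I(t_*)-H\le(d\kappa)^{-2}\cdot\tfrac d2\log(e\kappa)\le1.$$

Finally, for $t\ge2t_*$, monotonicity of $J$ and (5) give
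$$J(t)\le\frac2t\int_{t/2}^tJ(s)\,ds\le\frac{I(t/2)}{\alpha t}\le\frac{1+H}{\alpha t}.\qquad∎$$

*Proof of Theorem 1.* Apply Theorem 5 with $t_0=2t_*$, so that $2t_j=2^jT_0$. By Lemma 4, both $I(t_0)$ and $\sum_jJ(t_j)$ are at most $1+H$. ∎

### E.2 The first plateau

*Proof of Theorem 2, first bound.* Let $\epsilon_j$ be the $j$th summand in Theorem 1. Consecutive time intervals share an endpoint, so
$$\mathbb E\,d_{TV}(\mu_{C_j(Z)},\mu_{C_{j+1}(Z)})\le\epsilon_j+\epsilon_{j+1}.$$
Hence for $k\ge j$, the partition $\mathcal C_j$ has error at most $2(\epsilon_j+\dots+\epsilon_k)$ throughout $[2^jT_0,2^{k+1}T_0]$.

Split the indices into blocks of length $\lceil\log_2L\rceil$. One of the first $O((1+H)/\epsilon)$ blocks has sum at most $\epsilon/2$. That block gives a plateau at some $T\le T_0L^{O((1+H)/\epsilon)}$. ∎

*Proof of Theorem 2, second bound.* We bound the defect using the spectrum. By Lemma 2 and $d_H^2\le d_{TV}$,
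$$\eta(t)\le\sum_ip_i\,\mathbb E_{z\sim\mu_i}\,\mathbb E\,|k_t(X_t,z)-k_{2t}(X_0,z)|.$$
Let $g_i=d\mu_i/d\mu$. By reversibility, $P_tg_i$ is the density of $\mu_iP_t$. By Pinsker's inequality, replacing $k_t(\cdot,z)$ with $P_tg_i$ and $k_{2t}(\cdot,z)$ with $P_{2t}g_i$ changes the right side by $O(\sqrt{J(t)})$.

With norms taken in $L^2(\mu)$, we have
$$\mathbb E\,|P_tg_i(X_t)-P_{2t}g_i(X_0)|^2=\|P_tg_i\|^2-\|P_{2t}g_i\|^2.$$
Also $\sum_ip_i\|g_i\|^2\le K$, because $p_ig_i\le1$. The spectral theorem now gives
$$\eta(t)\lesssim\sqrt{J(t)}+\Big(K\sup_\lambda\big(e^{-2\lambda t}-e^{-4\lambda t}\big)\Big)^{1/2},\tag{6}$$
where $\lambda$ ranges over the spectrum of the negative generator.

Fix $\theta\in(0,1)$ and consider the $K+1$ times $t=2t_*\theta^{-(2k+1)}$ for $0\le k\le K$. The corresponding intervals $(\theta/t,1/(\theta t))$ are disjoint subsets of $(0,\alpha)$. By Lemma 3, one of them contains no point of the spectrum.

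For this $t$, the supremum in (6) is at most $2\theta$, since $e^{-2u}-e^{-4u}\le\min\{2u,1/u\}$. Lemma 4 gives $J(t)\le K\theta$. So $\eta(t)\lesssim\sqrt{K\theta}$.

Apply Proposition 2 with $t_0=t$ and $j=0$, and choose a realization with $r_0\le\mathbb Er_0$. The resulting partition has error $O(L\sqrt{K\theta}+K\theta)$ on $[2t,2Lt]$. Taking $\theta$ to be a small constant times $\epsilon^2/(KL^2)$ gives a plateau at $2t\le T_0(KL/\epsilon)^{O(K)}$. ∎

### E.3 LMC with an approximate score

*Proof of Corollary 1.* This is the comparison at stationarity used in [KV23, KLV24]. Put $V=-\log\mu$ and $V_i=-\log\mu_i$. Then
$$\nabla^2V(x)=\mathbb E[\nabla^2V_Z(x)\mid X_0=x]-\operatorname{Cov}(\nabla V_Z(x)\mid X_0=x).$$
Integration by parts gives
$$\mathbb E_{\mu_i}\|\nabla V_i\|^4\le\beta(d+2)\,\mathbb E_{\mu_i}\|\nabla V_i\|^2\le3\beta^2d^2.$$
Hence $\mathbb E_\mu\|\nabla^2V\|_F^2\le(\beta\sqrt d+\sqrt3\beta d)^2\le8\beta^2d^2$. For the stationary diffusion, reversibility gives
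$$\mathbb E\|\nabla V(X_u)-\nabla V(X_0)\|^2=2\langle\nabla V,(1-P_u)\nabla V\rangle_\mu\le2u\,\mathbb E_\mu\|\nabla^2V\|_F^2\le16u\beta^2d^2.$$

Start both the diffusion and the interpolated LMC chain from $\mu$. By Girsanov's bound, the KL divergence between their paths on $[0,t]$ is at most $t\epsilon_{\rm score}^2/2+8th\beta^2d^2$. This divergence is the average, over the common starting point, of the conditional divergences. Pinsker's and Jensen's inequalities give the case $M=1$. The general case follows by convexity of $d_{TV}$. ∎

## F The Lower Bound

We first give a test that rules out all partitions at once.

**Lemma 5.** For every partition $\mathcal C$, $\ \mathbb E\,d_{TV}(P_t(X_0),P_{2t}(X_0))\le3\operatorname{Err}(t,\mathcal C)$.

*Proof.* Pass from $P_t(X_0)$ to $\mu_{C(Z)}$, then to $\mu_{C(Z)}P_t$, then to $P_{2t}(X_0)$. Each step costs at most $\operatorname{Err}(t,\mathcal C)$ in expectation. This holds by definition for the first step, by convexity for the second, and by contraction for the third. ∎

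Let $\nu_r=\frac12N(-r,1)+\frac12N(r,1)$, and let $P^r_t$ be its Langevin semigroup.

**Lemma 6.** There is a constant $\tau_0\ge1$ such that for every $\tau\ge\tau_0$, some $r$ satisfies
$$\mathbb E_{x\sim\nu_r}\,d_{TV}(P^r_t(x),P^r_{2t}(x))\gtrsim t/\tau\qquad\text{for all }t\le\tau.$$

*Proof.* Muckenhoupt's criterion [BGL14, Section 4.5] states that the Poincaré constant of a symmetric density $\nu$ on $\mathbb R$ is within universal factors of
$$\sup_{x>0}\ \nu([x,\infty))\int_0^x\frac{dy}{\nu(y)}.$$
For $y\ge0$ we have $\nu_r(y)\asymp e^{-(y-r)^2/2}$. Let $r\ge2$. The integral over $[0,r]$ is of order $e^{r^2/2}/r$, and $\nu_r([r,\infty))\ge1/4$. For $x>r$, the integral over $[r,x]$ contributes $O(1)$ to the product. So the spectral gap of $\nu_r$ satisfies $\lambda\asymp re^{-r^2/2}$.

Choose $r\ge2$ with $re^{-r^2/2}=1/\tau$. If $\tau_0$ is large enough, this is possible and gives $\lambda<1$. By Lemma 3, $\lambda$ is then the only point of the spectrum in $(0,1)$.

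Let $f(x)=\max\{-1,\min\{x,1\}\}$. Since $\nu_r([-1,1])\le1/4$, we have $\mathbb Ef=0$, $\mathbb Ef^2\ge3/4$ and $\mathbb E(f')^2\le1/4$. The spectral measure of $f$ thus has no mass at zero and mass at most $1/4$ on $[1,\infty)$. So it has mass at least $1/2$ at $\lambda$. As $|f|\le1$, for $t\le\tau$ we get
$$2\,\mathbb E\,d_{TV}(P^r_t(x),P^r_{2t}(x))\ge\langle f,(P^r_t-P^r_{2t})f\rangle\ge\tfrac12(e^{-\lambda t}-e^{-2\lambda t})\gtrsim t/\tau.\qquad∎$$

*Proof of Theorem 3.* Put $R=cL/(m\epsilon)\ge L$, where $c$ is chosen below, and let $\tau_j=\tau_0R^j$. Assign the times $\tau_1,\dots,\tau_{mn}$ bijectively to the pairs $(a,k)\in[m]\times[n]$. Let $r_{a,k}$ be the value given by Lemma 6 for the time assigned to $(a,k)$. For a large number $D$, define
$$\mu^{(a)}=N(0,1)\otimes N(aD,1)\otimes\nu_{r_{a,1}}\otimes\dots\otimes\nu_{r_{a,n}},\qquad\mu=\frac1m\sum_{a=1}^m\mu^{(a)}.$$
This is an equally weighted mixture of $m2^n$ identity-covariance Gaussians.

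*Early times.* The first coordinate is an Ornstein–Uhlenbeck process, and its marginal under every $\mu_C$ is $N(0,1)$. Hence for all $t\le\tau_0$ and all $\mathcal C$,
$$\operatorname{Err}(t,\mathcal C)\ge\mathbb E_{x\sim N(0,1)}\,d_{TV}\big(N(e^{-\tau_0}x,1-e^{-2\tau_0}),N(0,1)\big)=:c_1>0.$$

*Decoupling the groups.* The quantity $\|\nabla\log\mu-\nabla\log\mu^{(a)}\|$ is at most the diameter of the set of means, times the posterior probability of the groups other than $a$. Under $\mu^{(a)}$, this probability has mean at most
$$\sum_{a'\ne a}\int\min\{\mu^{(a)},\mu^{(a')}\}\le me^{-D^2/8}.$$
The diameter grows only linearly in $D$. So $\mathbb E_{\mu^{(a)}}\|\nabla\log\mu-\nabla\log\mu^{(a)}\|^2\to0$ as $D\to\infty$.

Now start the diffusions for $\mu$ and for $\mu^{(a)}$ at the same point $x\sim\mu^{(a)}$. By Girsanov's bound, the mean total variation distance between their paths on $[0,2\tau_{mn}]$ tends to zero as $D\to\infty$.

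*Later times.* The diffusion for $\mu^{(a)}$ has independent coordinates, and each group has weight $1/m$. Apply Lemma 6 to the group and coordinate assigned to $\tau_j$, and then apply Lemma 5. For $D$ large enough, we obtain a universal $c_2>0$ such that
$$\operatorname{Err}(t,\mathcal C)\ge\frac{c_2\,t}{m\tau_j}\qquad\text{for all }\mathcal C,\quad 1\le j\le mn,\quad t\in[\tau_{j-1},\tau_j].$$

Set $c=\frac12\min\{c_1,c_2\}$. On $[L\tau_{j-1},\tau_j]$, every partition has error at least $c_2L/(mR)\ge2\epsilon$. On $(0,\tau_0]$, every partition has error at least $c_1\ge2\epsilon$. Any window $[T,LT]$ with $0<T\le\tau_{mn}$ meets one of these intervals. Since $\tau_{mn}\ge R^{mn}$, the theorem follows. ∎
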